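\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\Exp}{\mathbb E}
\newcommand{\En}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde O}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tight quantum query bounds for verifying\\ matrix scalings at high precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scaling a non-negative matrix to prescribed row and column sums amounts to minimizing a convex potential. Gribling and Nieuwboer ruled out quantum speedups for finding high-precision scalings, but left open how hard it is to check a proposed solution. We study the task of distinguishing points whose potential gap is at least $\eps^2$ from points whose gap is smaller by a sufficiently large polylogarithmic factor.

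Let $1/\poly(n)\le\eps\le1/(n\polylog n)$. For $n\times n$ matrices with entries and targets in $[1/\poly(n),1]$, and points of polylogarithmic $\ell_\infty$-norm, we show that the quantum query complexity is
\[
\widetilde\Theta\bigl(\min\{n^2,\ n^{1.5}+n/\eps^{1/3}\}\bigr).
\]
Verification thus has a polynomial speedup until $\eps\approx n^{-3}$ and none afterwards, whereas finding a solution already takes $\Omega(n^2)$ queries at $\eps\approx n^{-1.5}$. We also obtain tight bounds for sparse matrices in this range of $\eps$, when the gap is measured in a box of polylogarithmic radius. These bounds differ for uniform and for worst-case targets.

Finally, distinguishing marginal $\ell_1$-error $\eps$ from $2\eps$ has quantum query complexity $\widetilde\Theta(\min\{n^{1.5},n+\sqrt{n/\eps}\})$. This disproves the $\Omega(n/\eps)$ bound that Gribling and Nieuwboer suggested for testing whether a matrix is scaled.
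\end{abstract}

\section{Introduction}

Let $A\in[0,1]^{n\times n}$ have at most $m$ non-zero entries, and let $r,c\in\R^n_{>0}$ be targets with $\|r\|_1=\|c\|_1=1$. In matrix scaling one looks for $x,y\in\R^n$ such that $A(x,y)=(A_{ij}e^{x_i+y_j})_{ij}$ has row sums close to $r$ and column sums close to $c$. The marginal errors form the gradient of the convex potential
\[
f_A(x,y)=\sum_{i,j}A_{ij}e^{x_i+y_j}-\ip rx-\ip cy .
\]
This gives two notions of an approximate solution. An \emph{$\eps$-$\ell_1$-scaling} has row and column errors at most $\eps$ in $\ell_1$-norm. An \emph{$\eps^2$-minimizer} has potential at most $\inf f_A+\eps^2$.

The first quantum algorithms for the problem, and an $\Omega(\sqrt{mn})$ query lower bound at constant precision, are due to van Apeldoorn et al.~\cite{AGL}. Gribling and Nieuwboer~\cite{GN} proved that $\Omega(n^2)$ queries are needed to reach $\ell_2$-error of order $1/(n^2\sqrt{\ln n})$. They also gave a quantum box-constrained Newton method that finds $\eps^2$-minimizers. With the summation routine of~\cite{AGN}, it runs in time $\Ot(n^{1.5}/\eps)$ on entrywise-positive matrices.

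The high-precision lower bound extracts $\Theta(n)$ independent bits from the output, so it does not apply to decision problems. Two such problems are raised in~\cite{GN}. Section~3.3 of that paper notes that no efficient test for being an $\eps^2$-minimizer is known. Its Section~2.5 suggests that testing for an $\eps$-$\ell_1$-scaling needs $\Omega(n/\eps)$ queries. We determine how far the high-precision barrier extends to these two problems.

\paragraph{The model.}
As in~\cite{AGL}, each row and column has a list of potentially non-zero positions, of known length. There are $m$ such positions, and a quantum query returns a position or the entry stored there. We count only queries and treat arithmetic as exact. We assume throughout that $\eps$ and all targets are at least $1/\poly(n)$. Tildes hide factors $\polylog n$.

A verifier knows the point $(x,y)$, so it can query $W=A(x,y)$. For $1\le R\le\infty$ let
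\[
\gap_R(W)=f_W(0,0)-\inf_{\|(x',y')\|_\infty\le R}f_W(x',y').
\]
Thus $\gap_\infty(W)=f_A(x,y)-\inf f_A$, and $\gap_1(W)$ is the progress available to one box-constrained step. For finite $R$, convexity gives
\begin{equation}\label{eq:radius}
\gap_1(W)\le\gap_R(W)\le R\gap_1(W).
\end{equation}
An \emph{$(\eps,\Gamma,R)$-test} accepts if $\gap_R(W)\le\eps^2/\Gamma$ and rejects if $\gap_R(W)\ge\eps^2$, each with probability at least $2/3$.

\subsection{Lower bounds}

Our main lower bound holds for every radius, and even for polynomially large $\Gamma$.

\begin{theorem}\label{thm:lb}
There is a constant $C$ such that the following holds for $Cn\le m\le n^2$, $\Gamma\ge2$, $1\le R\le\infty$ and $\eps\le1/(Cn\sqrt\Gamma)$. Every $(\eps,\Gamma,R)$-test makes
\begin{align*}
&\Omega\bigl(\min\{m,\ \sqrt{mn}+\Gamma^{-1/6}\sqrt m/\eps^{1/3}\}\bigr)&&\text{queries for uniform targets, and}\\
&\Omega\bigl(\min\{m,\ \sqrt{mn}+\Gamma^{-1/6}(mn/\eps)^{1/3}\}\bigr)&&\text{queries for some targets with entries $\Omega(1/n)$.}
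\end{align*}
This holds for asymptotically scalable matrices and the point $(x,y)=(0,0)$. For $m=n^2$ it holds for matrices with entries in $[1/\poly(n),1]$.
\end{theorem}

Here is the source of the cube root in the dense case. The hard matrices consist of two well-connected halves, joined by about $ns$ hidden entries of size $u$. In addition, about $s$ marginals are wrong by about $u$. If the net flow between the halves is zero, these errors can be repaired inside each half, and the gap is $O(nsu^2)$. One extra entry in the cut raises the gap to $\Omega(u/(ns))$.

An algorithm can detect this entry by counting the entries of the cut, or by counting the wrong marginals. Both approaches cost about $n\sqrt{ns}$ queries, and we prove that no algorithm does better. The two gaps meet at $\eps^2$ when $s\approx1/(n\eps^{2/3})$, which gives $n/\eps^{1/3}$ queries.

\subsection{Upper bounds}

Both bounds of Theorem~\ref{thm:lb} are attained when $R$ and $\Gamma$ are polylogarithmic and $\Gamma$ is large enough.

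\begin{theorem}\label{thm:ub}
Let $\eps\le1$ and $1\le R\le\polylog n$. For some $\Gamma=O(R\log^7n)$ there is an $(\eps,\Gamma,R)$-test that makes
\begin{align*}
&\Ot\bigl(\min\{m,\ \sqrt{mn}+\sqrt m/\eps^{1/3}\}\bigr)&&\text{queries for uniform targets, and}\\
&\Ot\bigl(\min\{m,\ \sqrt{mn}+(mn/\eps)^{1/3}\}\bigr)&&\text{queries for arbitrary targets.}
\end{align*}
If all entries of $A$ lie in $[1/\poly(n),1]$ and $\|(x,y)\|_\infty\le\polylog n$, then the same holds for $R=\infty$, with some $\Gamma=\polylog n$.
\end{theorem}

For positive matrices, the best test we can extract from earlier work solves the minimization problem and compares values. Its cost $\Ot(n^{1.5}/\eps)$ is no better than reading the matrix once $\eps\le n^{-1/2}$. Theorem~\ref{thm:ub} uses only $\Ot(n^{1.5})$ queries down to $\eps\approx n^{-1.5}$. At that precision, the lower bound of~\cite{GN} already shows that finding an $\eps^2$-minimizer takes $\Omega(n^2)$ queries (Remark~\ref{rem:find}).

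Like the algorithm of~\cite{GN}, our test starts by sparsifying the Hessian with the algorithm of Apers and de Wolf~\cite{AW}. It then avoids approximating the whole gradient. From the sparsifier we build a family of localized vectors whose inner products with the gradient determine $\gap_1$ up to polylogarithmic factors. To estimate one inner product, we round the vector to a randomly shifted grid. The rounded part involves only entries that cross a grid line, and the small remainder is handled by sampling marginals. These are the two counting strategies from the lower bound, and the grid width balances them.

For testing the marginals themselves, the suggested bound $\Omega(n/\eps)$ is false: $\Ot(n)$ queries suffice for every $\eps\ge1/n$. For comparison, the method of~\cite{AGN} approximates the marginals with $\Ot(n^{1.5}/\sqrt\eps)$ queries.

\begin{theorem}\label{thm:marg}
Let $\eps\le1/4$. Consider deciding whether a non-negative $n\times n$ matrix has both marginal $\ell_1$-errors at most $\eps$, or one of them at least $2\eps$. The quantum query complexity of this problem is $\widetilde\Theta(\min\{n^{1.5},\,n+\sqrt{n/\eps}\})$. The lower bound holds for uniform targets.
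\end{theorem}

\subsection{Open problems}

Our upper bound does not cover $R=\infty$ for matrices whose approximate minimizers are all far away. For those matrices the question of~\cite{GN} is answered here only by a lower bound. We also do not know the complexity of testing the gap for $\eps\gg1/n$, or with constant $\Gamma$. Finally, our test performs dense linear algebra between queries, and we do not claim that its running time matches its query complexity.

\section{Lower bounds for testing optimality and marginals}

Section~\ref{sec:cert} gives certificates for small and for large gap. We construct the main instances in Section~\ref{sec:inst}, and instances for the term $\sqrt{mn}$ in Section~\ref{sec:cycle}. Section~\ref{sec:concl} proves Theorem~\ref{thm:lb}, and Section~\ref{sec:marglb} treats the marginals. All query lower bounds use Ambainis's adversary method.

\begin{theorem}[{\cite[Thm.~6]{Amb}}]\label{thm:adv}
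Consider a non-empty bipartite graph whose two sides consist of inputs to be accepted and inputs to be rejected. Let its minimum degrees on the two sides be $d_0$ and $d_1$. Let $l_{w,e}$ be the number of neighbours of the input $w$ that differ from $w$ at position $e$. Suppose that $l_{w,e}l_{w',e}\le l$ whenever $w,w'$ are adjacent and differ at $e$. Then $\Omega(\sqrt{d_0d_1/l})$ quantum queries are necessary.
\end{theorem}

\subsection{Certificates for the potential gap}\label{sec:cert}

\begin{lemma}\label{lem:cert}
Let $W$ be a non-negative matrix.
\begin{enumerate}
\item[(a)] If $P\ge0$ has marginals $(r,c)$ and vanishes wherever $W$ does, then
\[
\gap_\infty(W)\le\sum_{W_{ij}>0}(P_{ij}-W_{ij})^2/W_{ij}.
\]
\item[(b)] Let $I,J\subseteq[n]$ satisfy $\sum_{i\in I}r_i=\sum_{j\in J}c_j$. Let $\alpha$ and $\beta$ be the total weights of $W$ on $I\times J^c$ and on $I^c\times J$. If $\alpha>\beta$, then
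\[
\gap_1(W)\ge\frac{(\alpha-\beta)^2}{4(\alpha+\beta)}.
\]
\item[(c)] In (b), suppose that $\lambda=\alpha-\beta\le1/2$. Then the positive matrix $W'=(1-\lambda)W+\lambda rc^T$ has $\gap_\infty(W')\le\gap_\infty(W)$, and $\gap_1(W')$ is at least $1/8$ of the bound in (b).
\end{enumerate}
\end{lemma}

\begin{proof}
(a) With $t_{ij}=x_i+y_j$ we have $f_W(0,0)-f_W(x,y)=\sum(W_{ij}-W_{ij}e^{t_{ij}}+P_{ij}t_{ij})$. Each term is at most $W_{ij}-P_{ij}+P_{ij}\ln(P_{ij}/W_{ij})$. Now use $\ln a\le a-1$.

(b) Take $x=-t\one_I$ and $y=t\one_J$ with $0\le t\le1$. The potential drops by
\[
\alpha(1-e^{-t})+\beta(1-e^t)\ge t(\alpha-\beta)-t^2(\alpha+\beta).
\]
Choose $t=(\alpha-\beta)/(2(\alpha+\beta))$.

(c) We have $f_{W'}=(1-\lambda)f_W+\lambda f_{rc^T}$, and $f_{rc^T}$ is minimized at the origin. This gives the first claim. The matrix $rc^T$ puts equal weight, at most $1/4$, on $I\times J^c$ and on $I^c\times J$. Passing to $W'$ therefore at most halves $\alpha-\beta$ and at most doubles $\alpha+\beta$.
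\end{proof}

\subsection{Hiding one extra entry in a cut}\label{sec:inst}

Let $N$ and $k$ be powers of two with $256\le k\le N/2$, and put $n=2N$. Fix an integer $s$ with $1\le s\le k/160$. For $0\le\tau\le s$, a \emph{configuration of type $\tau$} consists of $X\in\{0,1\}^{N\times N}$ and $Y,Z\in\{0,1\}^{N\times k}$ with the following properties.
\begin{enumerate}
\item $X$ is supported on its $N/k$ diagonal $k\times k$ blocks, and has at most $4s$ ones in every row and every column.
\item For every $i$, row $i$ of $X$ and row $i$ of $Y$ together contain $k/16+s$ ones. For every $j$, the same holds for column $j$ of $X$ and row $j$ of $Z$.
\item In each of $Y$ and $Z$, exactly $\tau$ columns contain $N/16-1$ ones. We call them \emph{deficient}. All other columns contain $N/16$ ones.
\end{enumerate}
Counting the ones of $Y$ in two ways shows that $X$ has exactly $Ns+\tau$ ones. The type is therefore determined by each of the three matrices. The next lemma shows that it remains hard to find with access to all three.

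\begin{lemma}\label{lem:type}
Distinguishing type $s-1$ from type $s$ takes $\Omega(N\sqrt{ks})$ queries to $X,Y,Z$.
\end{lemma}

\begin{proof}
A \emph{move} $(i,j,a,b)$ changes $X_{ij}$ from $0$ to $1$, and changes $Y_{ia}$ and $Z_{jb}$ from $1$ to $0$. Every move preserves property~2.

Fix a configuration of type $\tau<s$. We count the moves that lead to type $\tau+1$. At most $(N+1)/4$ rows of $X$ contain $4s$ ones, and likewise for columns. So the number of available positions $(i,j)$ is at least
\[
Nk-(N+1)k/2-(N+1)s\ge Nk/4.
\]
Row $i$ of $Y$ has at least $k/16-4s\ge k/32$ ones in non-deficient columns, and so does row $j$ of $Z$. This gives $\Omega(Nk^3)$ moves. Any given entry of $X$, $Y$ or $Z$ is changed by at most $k^2$ of them.

Type $0$ is realized by $k\times k$ circulant blocks, with $s$ ones per row in $X$ and $k/16$ ones per row in $Y$ and $Z$. By the preceding count, all types up to $s$ are then realized.

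Now fix a configuration of type $s$, and count the ways of undoing a move. There are $s^2$ pairs $(a,b)$ of deficient columns. For each pair, the rows $i$ with $Y_{ia}=1$ contain at most $4s\cdot N/16$ ones of $X$. So do the columns $j$ with $Z_{jb}=1$. Hence at least $Ns/2$ positions have $X_{ij}=1$ and $Y_{ia}=Z_{jb}=0$, and each yields a configuration of type $s-1$. This gives at least $Ns^3/2$ reverse moves. An entry of $X$ is changed by at most $s^2$ reverse moves, and an entry of $Y$ or $Z$ by at most $4s\cdot s$.

Theorem~\ref{thm:adv} gives the bound $\Omega\bigl(\sqrt{Nk^3\cdot Ns^3/(k^2s^2)}\bigr)=\Omega(N\sqrt{ks})$.
\end{proof}

We next turn configurations into scaling instances. Fix $\omega\in[1/n,1/(4k)]$ and $0<u\le\omega/N$. Define $p\in\R^N$ by $p_j=\omega$ for $j\le k$, and $p_j=(1/2-k\omega)/(N-k)$ otherwise. Its entries are at least $1/(2n)$ and sum to $1/2$. The targets are
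\[
r=(\one/n,\ p),\qquad c=(p,\ \one/n).
\]
They are uniform when $\omega=1/n$.

Pad $Y$ and $Z$ with zero columns to size $N\times N$. Let $B$ be the $N\times N$ matrix with ones in the first $k$ columns and zeros elsewhere. We choose a fixed matrix
\[
F=\frac{\omega}{2N}B+\frac1{8n}\mathrm{Id}+T
\]
whose row sums are $1/n-u(k/16+s)$ and whose $j$th column sum is $p_j-us-(uN/16)\one_{j\le k}$. These two prescriptions have the same total. The marginals that they require of $T$ are non-negative, because $uk\le1/(2n)$, $uN\le\omega$ and $k\omega/(2N)\le1/(4n)$. The northwest-corner rule therefore provides such a $T\ge0$ with at most $2N$ non-zero entries. The instance is
\begin{equation}\label{eq:W}
W=\begin{bmatrix}F+uY&uX\\ u\diag(\gamma)&F^T+uZ^T\end{bmatrix},
\qquad \gamma_j=s+\frac{s-1}{k}\one_{j\le k}.
\end{equation}
All instances are supported on a fixed set of at most $4Nk$ positions. A query to $W$ costs one query to the configuration. The matrix $F+(u/16)B+us\,\mathrm{Id}$ has marginals $(\one/n,p)$ and the same support as $F$. Hence the support of $W$ carries a matrix with marginals $(r,c)$, so $W$ is asymptotically scalable.

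\begin{lemma}\label{lem:gaps}
For type $s-1$ we have $\gap_\infty(W)\le4su^2/\omega$. For type $s$, Lemma~\ref{lem:cert}(b) gives $\gap_1(W)\ge u/(8ns)$.
\end{lemma}

\begin{proof}
By property~2, the top $N$ rows and the right $N$ columns have the correct sums. Suppose that the type is $s-1$, and let $S$ be the set of deficient columns of $Y$. Among the left columns, only those with $j\le k$ can be wrong, and their excess is
\[
e_j=u\bigl((s-1)/k-\one_{j\in S}\bigr).
\]
We have $\sum_je_j=0$, $|e_j|\le u$ and $\sum_je_j^2\le su^2$.

For each $j\le k$, subtract $e_j/N$ from the top $N$ entries of column $j$. This corrects these columns and changes no row sum. The affected entries were at least $\omega/(2N)$, so they remain non-negative. Their contribution to Lemma~\ref{lem:cert}(a) is at most $2su^2/\omega$. The bottom rows are corrected in the same way inside the bottom right block.

For type $s$, let $I$ be the top rows and $J$ the left columns. Then $\alpha=u(Ns+s)$ and $\beta=\alpha-u$, and $\alpha+\beta\le2uns$.
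\end{proof}

\subsection{One cycle or two}\label{sec:cycle}

The term $\sqrt{mn}$ comes from the cycle-switching argument that D\"urr, Heiligman, H{\o}yer and Mhalla~\cite{DHHM} used for graph connectivity.

Keep $n$ and $k$ as above, and split $[n]$ into $n/k$ cyclically ordered layers of size $k$. Let $\Sigma$ be the set of permutations that map every layer onto the next. Fix distinct $a,b$ in the first layer and $0<u\le1/(2n)$. For $\sigma\in\Sigma$ with permutation matrix $P_\sigma$, take uniform targets and
\begin{equation}\label{eq:cycle}
W=\frac1{2n}(\mathrm{Id}+P_\sigma)+u\,e_ae_b^T.
\end{equation}
These matrices have positive diagonal, so they are asymptotically scalable. They too are supported on a fixed set of at most $4Nk$ positions.

\begin{lemma}\label{lem:cycle}
If $a$ and $b$ lie on the same cycle of $\sigma$, then $\gap_\infty(W)\le4n^2u^2$. Otherwise Lemma~\ref{lem:cert}(b) gives $\gap_1(W)\ge u/4$. Distinguishing the two cases takes $\Omega(n\sqrt k)$ queries.
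\end{lemma}

\begin{proof}
In the first case, the bipartite graph of $\mathrm{Id}+P_\sigma$ has a path from row $a$ to column $b$ with at most $2n$ edges. Alternately subtracting and adding $u$ along this path corrects all marginals, and Lemma~\ref{lem:cert}(a) applies. In the second case, let $I=J$ be the cycle of $a$. Then $\alpha=u$ and $\beta=0$.

A \emph{switch} exchanges the images of two points in the same layer. Join two permutations from different cases if they differ by a switch. Suppose that $a$ and $b$ lie on different cycles, with $i$ and $j$ points per layer respectively. Then $ijn/k$ switches merge these cycles. For uniformly random $\sigma\in\Sigma$, the return map to the first layer is a uniformly random permutation. So this situation has probability $1/(k(k-1))$ for every $i,j\ge1$ with $i+j\le k$. The number of edges in our graph is therefore at least
\[
|\Sigma|\cdot\frac nk\cdot\frac1{k(k-1)}\binom{k+2}4\ge|\Sigma|\cdot\frac{nk}{24}.
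\]
Repeatedly deleting vertices of degree less than $nk/24$ leaves a non-empty subgraph of minimum degree at least $nk/24$. A one of $P_\sigma$ is changed by at most $k$ switches, and a zero by at most one. Apply Theorem~\ref{thm:adv} with $l=k$.
\end{proof}

\subsection{Concluding the lower bound for testing optimality}\label{sec:concl}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
First let $n=2N$ be a power of two. For $C$ large enough, there is a power of two $k=\Theta(m/n)$ with $256\le k\le N/2$ and $4Nk\le m/2$.

In \eqref{eq:cycle}, take $u=32\eps^2$. The two cases have $\gap_\infty\le2^{12}n^2\eps^4\le\eps^2/\Gamma$ and $\gap_1\ge8\eps^2$. A test of any radius separates them, so it makes $\Omega(n\sqrt k)=\Omega(\sqrt{mn})$ queries.

Next, put
\[
s_*=\Bigl(\frac{\omega}{2^{14}\Gamma n^2\eps^2}\Bigr)^{1/3}.
\]
We claim that a test makes $\Omega(\min\{m,\sqrt{mns_*}\})$ queries. For $s_*<1$ this follows from the previous paragraph. Otherwise, use \eqref{eq:W} with
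\[
s=\lfloor\min\{k/160,s_*\}\rfloor,\qquad u=64ns\eps^2.
\]
The inequality $s\le s_*$ implies both $u\le\omega/N$ and $4su^2/\omega\le\eps^2/\Gamma$. By Lemma~\ref{lem:gaps}, type $s-1$ has $\gap_\infty\le\eps^2/\Gamma$ and type $s$ has $\gap_1\ge8\eps^2$. Lemma~\ref{lem:type} proves the claim.

For $\omega=1/n$ we have $\sqrt{mns_*}=\Theta(\Gamma^{-1/6}\sqrt m/\eps^{1/3})$. For $\omega=1/(4k)$ we have $\sqrt{mns_*}=\Theta(\Gamma^{-1/6}(mn/\eps)^{1/3})$. These are the two stated bounds.

For general $n$, take a power of two $n'\in(n/2,n]$ and use the instances of size $n'$ with precision $\eps\sqrt{n/n'}$. Multiply the matrix and the targets by $n'/n$, and append a diagonal block whose diagonal entries and targets are $1/n$. This multiplies all gaps, and the weights $\alpha,\beta$, by $n'/n$.

Finally, let $m=n^2$. Apply the map of Lemma~\ref{lem:cert}(c) to all instances of a family, with $\lambda=un'/n$. It does not increase $\gap_\infty$, and the rejecting instances still have $\gap_1\ge\eps^2$. All entries become $\Omega(\eps^2/n^2)$.
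\end{proof}

\subsection{Lower bound for testing the marginals}\label{sec:marglb}

We prove the lower bound in Theorem~\ref{thm:marg}. Adding $2\eps$ to one unknown entry of the matrix with all entries $1/n^2$ is an instance of unstructured search. This gives $\Omega(n)$, which suffices for $\eps>1/(4n)$.

For $\eps\le1/(4n)$ we use the complementary rows of~\cite{GN}. Padding as above, we may assume that $n$ is even. Let $q=\lfloor\min\{n/2,1/(4n\eps)\}\rfloor$ and $z^1,\dots,z^q\in\{\pm1\}^n$. For each $i$, take $\lfloor n/(2q)\rfloor$ copies of the two rows $(\one\pm z^i/2)/n^2$. Fill the remaining rows with $1/n^2$.

If all strings sum to zero, the matrix is exactly scaled. If one string sums to $2$ instead, the row error is at least $1/(2qn)\ge2\eps$. Joining these inputs by single bit flips gives $d_0=qn/2$, $d_1=n/2+1$ and $l=1$ in Theorem~\ref{thm:adv}. The resulting bound is $\Omega(n\sqrt q)=\Omega(\min\{n^{1.5},\sqrt{n/\eps}\})$.

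\section{Quantum algorithms for testing optimality and marginals}

Section~\ref{sec:quad} replaces $\gap_1$ by a quadratic program. Section~\ref{sec:frame} expresses its value through inner products with the gradient, and Section~\ref{sec:one} estimates one such product. We assemble the test in Section~\ref{sec:test}, and treat the marginals in Section~\ref{sec:margub}.

We use the following known subroutines. By repetition, the estimates in (T1)--(T3) fail with probability at most an inverse polynomial of our choice.
\begin{enumerate}
\item[(T1)] A sum of $N$ non-negative numbers can be estimated to relative error $\delta<1$ with $\Ot(\sqrt{N/\delta})$ queries~\cite[Thm.~1.2]{AGN}. Hence a sum of $N$ reals whose absolute values add up to at most a known $B$ can be estimated to additive error $\eta$ with $\Ot(\sqrt{NB/\eta})$ queries. No query is needed if $B\le\eta$.
\item[(T2)] If an algorithm outputs $Z$ with $\Exp Z^2\le\sigma^2$ for a known $\sigma$, then $\Exp Z$ can be estimated to additive error $\eta$ with $\Ot(\sigma/\eta)$ runs~\cite{Mon}. No run is needed if $\sigma\le\eta$.
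\item[(T3)] If an algorithm outputs $Z\in[0,B]$, then $\Exp Z$ can be estimated to within $\Exp Z/100+\eta$ with $\Ot(1+\sqrt{B/\eta})$ runs~\cite{BHMT}, \cite[Thm.~3]{Mon}.
\item[(T4)] A constant-error spectral sparsifier of a weighted graph with $2n$ vertices and $m$ edges can be found, with high probability, using $\Ot(\sqrt{mn})$ adjacency-list queries~\cite[Thm.~1]{AW}.
\end{enumerate}

\subsection{A quadratic model for the gap}\label{sec:quad}

Let $V$ be the set of all $2n$ rows and columns. For $b\in V$, let $\pi_b$ be its target and $d_b$ the length of its list. Put $g_i=\sum_jW_{ij}-r_i$ for a row $i$, and $g_j=c_j-\sum_iW_{ij}$ for a column $j$. For $v\in\R^V$ we then have
\begin{equation}\label{eq:flow}
\ip vg=\sum_{i,j}W_{ij}(v_i-v_j)-\sum_ir_iv_i+\sum_jc_jv_j .
\end{equation}

View $W$ as a weighted bipartite graph on $V$. By (T4) and rescaling, we obtain an explicit graph with weights $w_{bb'}$ and Laplacian $L$ whose energy $\En(z)=z^TLz$ satisfies
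\[
\sum_{i,j}W_{ij}(z_i-z_j)^2\le\En(z)\le2\sum_{i,j}W_{ij}(z_i-z_j)^2 .
\]
Define
\[
\nu_b=\pi_b+L_{bb},\qquad \chi=\sum_b\frac{g_b^2}{\nu_b},\qquad
Q=\max_{\|z\|_\infty\le1}\bigl(\ip gz-\En(z)\bigr).
\]
We write $\nu(U)=\sum_{b\in U}\nu_b$ and $\|z\|_\nu^2=\sum_b\nu_bz_b^2$. Note that $\nu(V)\ge2$.

\begin{lemma}\label{lem:quad}
We have $Q/2\le\gap_1(W)\le8Q$ and $\chi\le8Q$. If $\nu(V)>20$, then $\gap_1(W)>1$. Otherwise $\|W\|_1\le9$.
\end{lemma}

\begin{proof}
Put $z=(x,-y)$ and $\phi(t)=e^t-1-t$. Then
\[
f_W(x,y)-f_W(0,0)=\ip gz+\sum_{i,j}W_{ij}\phi(z_i-z_j).
\]
Since $t^2/4\le\phi(t)\le2t^2$ on $[-2,2]$, the last sum lies between $\En(z)/8$ and $2\En(z)$ on the unit box. Evaluating the objective of $Q$ at $-z/8$ gives $\gap_1\le8Q$. Evaluating the potential at $-z^*/2$, where $z^*$ attains $Q$, gives $\gap_1\ge Q/2$.

We have $|g_b|\le\nu_b$, so the vector $z_b=g_b/(4\nu_b)$ lies in the unit box. It satisfies $\ip gz=\chi/4$ and $\En(z)\le2\|z\|_\nu^2=\chi/8$. Hence $\chi\le8Q$.

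Finally, $2+2\|W\|_1\le\nu(V)\le2+4\|W\|_1$. If $\nu(V)>20$, then $\|W\|_1>4.5$, and the point $(-\one,0)$ lowers the potential by $(1-1/e)\|W\|_1-1>1$.
\end{proof}

\begin{remark}\label{rem:find}
Apply the lemma with the exact Laplacian and uniform targets, so that $\nu_b\le2/n+|g_b|$. If $\gap_\infty(W)\le\eps^2\le1/(32n)$, then $\chi\le16\eps^2$ forces $|g_b|\le2/n$, and hence $\|g\|_2\le8\eps/\sqrt n$. By \cite[Thm.~1.1]{GN}, finding an $\eps^2$-minimizer of a positive matrix thus takes $\Omega(n^2)$ queries when $\eps$ is a small enough constant times $1/(n^{1.5}\sqrt{\ln n})$.
\end{remark}

\subsection{Localized test vectors}\label{sec:frame}

Assume from now on that $\nu(V)\le20$. Let
\[
\ell=\Bigl\lceil\log_2\frac{2^{12}}{\eps^2\min_b\pi_b}\Bigr\rceil=O(\log n),
\qquad \mathcal D=\{1,2,4,\dots,2^{\ell-1}\}.
\]
For $t\in\mathcal D$ consider $\kappa_t=(\diag(\nu)+tL)^{-1}$, and write $k_{t,a}$ for its row indexed by $a\in V$. This matrix is symmetric, positive within each connected component of the sparsifier, and zero between components. Since $L\one=0$,
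\begin{equation}\label{eq:stoch}
\sum_a\nu_a\kappa_t(a,b)=1\qquad\text{for all }b.
\end{equation}

We first show that the rows of $\kappa_t$ vary slowly along edges. Controlling gradients of Markov kernels by entropy is a known method, see~\cite{BDKY}. Lemma~\ref{lem:frame}(b) below is in the spirit of the localization of electrical flows~\cite{SRS}, and in particular of the entropy-based proof in~\cite{GNS}. Sums over $bb'$ range over the edges of the sparsifier, and $0/0=0$.

\begin{lemma}\label{lem:entropy}
For $k=k_{t,a}$ we have $\displaystyle\sum_{bb'}w_{bb'}\frac{(k(b)-k(b'))^2}{k(b)+k(b')}\le\frac\ell{2t}$.
\end{lemma}

\begin{proof}
Restrict to the component of $a$, and pair the equation $(\diag(\nu)+tL)k=e_a$ with $\ln k$. By \eqref{eq:stoch} and Jensen's inequality,
\[
t\ip{\ln k}{Lk}=\ln k(a)+\sum_b\nu_bk(b)\ln\frac1{k(b)}\le\ln\frac1{\nu_a}+\ln\nu(V)\le\ell .
\]
On each edge, use $(p-q)(\ln p-\ln q)\ge2(p-q)^2/(p+q)$.
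\end{proof}

We cut each row into slices according to its values. For $\theta\in\mathcal D$ let
\[
\psi_\theta(p)=\min\{\max\{p-\theta+1,0\},\theta\},\qquad v_{t,\theta,a}(b)=\psi_\theta(\kappa_t(a,b)).
\]
All entries of $\kappa_t$ are at most $2^\ell-1$, so $\sum_\theta v_{t,\theta,a}=k_{t,a}$. For every $b$ we have
\begin{equation}\label{eq:support}
\nu(\{a:v_{t,\theta,a}(b)\ne0\})\le20/\theta .
\end{equation}
For $\theta=1$ this is the bound on $\nu(V)$. For $\theta\ge2$ it follows from \eqref{eq:stoch} and Markov's inequality.

Define
\[
H_t(y)=\max_{|\xi|\le1}\bigl(\xi y-\xi^2/t\bigr),\qquad
S_{t,\theta}=\sum_a\nu_aH_t\bigl(\ip{v_{t,\theta,a}}g\bigr).
\]
The function $H_t$ is even and strictly increasing in $|y|$. It satisfies $H_t(y)\le ty^2/4$ and $H_t(2y)\le4H_t(y)$. The next lemma says that $\max S_{t,\theta}$ approximates $Q$, and that no single test vector contributes too much.

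\begin{lemma}\label{lem:frame}
For all $t,\theta\in\mathcal D$ and $a\in V$:
\begin{enumerate}
\item[(a)] $\En(v_{t,\theta,a})\le3\ell\theta/t$ and $H_t(\ip{v_{t,\theta,a}}g)\le3\ell\theta Q$;
\item[(b)] $S_{t,\theta}\le\ell Q$.
\end{enumerate}
Conversely,
\begin{enumerate}
\item[(c)] $Q\le\chi/4+\eps^2/100+\ell^4\max_{t,\theta}S_{t,\theta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a) and (b), abbreviate $v_a=v_{t,\theta,a}$ and $k_a=k_{t,a}$.

(a) Let $p>q\ge0$ and $\Delta=p-q$. If $\psi_\theta(p)\ne\psi_\theta(q)$, then $q<2\theta$, and so
\[
(\psi_\theta(p)-\psi_\theta(q))^2\le\min\{\Delta,\theta\}^2\le\frac{5\theta\Delta^2}{\Delta+4\theta}\le\frac{5\theta\Delta^2}{p+q}.
\]
Lemma~\ref{lem:entropy} now gives the energy bound. For $|\xi|\le1$, the vector $\xi v_a/(3\ell\theta)$ lies in the unit box. Evaluating the objective of $Q$ there gives $3\ell\theta Q\ge\xi\ip{v_a}g-\xi^2/t$.

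(b) Let $\xi_a$ attain the maximum defining $H_t(\ip{v_a}g)$, and put $z=\sum_a\nu_a\xi_av_a$. Then $\|z\|_\infty\le1$ by \eqref{eq:stoch}. Since $\psi_\theta$ is $1$-Lipschitz, Cauchy--Schwarz gives
\[
(z_b-z_{b'})^2\le\Bigl(\sum_a\nu_a\xi_a^2\frac{(k_a(b)-k_a(b'))^2}{k_a(b)+k_a(b')}\Bigr)\Bigl(\sum_a\nu_a(k_a(b)+k_a(b'))\Bigr).
\]
The second factor equals $2$. Summing over edges and using Lemma~\ref{lem:entropy} gives $\En(z)\le\ell\|\xi\|_\nu^2/t$. Therefore $Q\ge\ip g{z/\ell}-\En(z/\ell)\ge S_{t,\theta}/\ell$.

(c) Let $z$ attain $Q$. Put $\mathcal L=\diag(\nu)^{-1}L$ and $K_t=(\mathrm{Id}+t\mathcal L)^{-1}=\kappa_t\diag(\nu)$. By \eqref{eq:stoch}, $K_t$ is a stochastic matrix. The operator $\mathcal L$ is self-adjoint for the $\nu$-inner product, with quadratic form $\En$. As $\lambda^2/(1+\lambda)^2\le\lambda/4$ for $\lambda\ge0$, we obtain
\begin{equation}\label{eq:smooth}
\|z-K_tz\|_\nu^2\le t\En(z)/4 .
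\end{equation}
Let $\xi^t=(z-K_{2t}z)/2$ for $t<2^{\ell-1}$, and let $\xi^t=z$ for $t=2^{\ell-1}$. Then $\|\xi^t\|_\infty\le1$. Moreover, $\|\xi^t\|_\nu^2/t$ is at most $\En(z)/8$ in the first case, and at most $20/2^{\ell-1}\le\eps^2/100$ in the second. The identity $K_t-K_{2t}=K_t(\mathrm{Id}-K_{2t})/2$ gives
\[
z=(z-K_1z)+\sum_{t\in\mathcal D}K_t\xi^t=(z-K_1z)+\sum_{t,\theta\in\mathcal D}\sum_a\nu_a\xi^t_a\,v_{t,\theta,a}.
\]
By Cauchy--Schwarz and \eqref{eq:smooth}, $\ip g{z-K_1z}\le(\chi+\En(z))/4$. For $|\xi|\le1$, the definition of $H_t$ gives $\xi y\le\ell^2H_t(y)+\xi^2/(\ell^2t)$. There are $\ell^2$ pairs $(t,\theta)$, so
\[
\ip gz\le\frac{\chi+\En(z)}4+\ell^4\max_{t,\theta}S_{t,\theta}+\frac{\En(z)}8+\frac{\eps^2}{100}.
\]
Subtracting $\En(z)$ proves (c).
\end{proof}

\subsection{Estimating one inner product with the gradient}\label{sec:one}

For $U\subseteq V$ put $d(U)=\sum_{b\in U}d_b$ and $D(U)=(\sum_{b\in U}\nu_bd_b^2)^{1/2}$. Both quantities are known to the algorithm.

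\begin{lemma}\label{lem:one}
Suppose that $\chi\le\eps^2$ and $\|W\|_1\le9$. Let $v\ge0$ be a known vector with support $U$. Let $h,\eta>0$ be such that $\|v\|_\infty/\eta$ and $h/\eta$ are at most $\poly(n)$. Then $\ip vg$ can be estimated to additive error $\eta$, with inverse-polynomial failure probability, using at most
\[
\Ot\Biggl(\frac{h\eps D(U)}{\eta}+\sqrt{\frac{d(U)\En(v)}{h\eta}}\Biggr)
\]
queries.
\end{lemma}

\begin{proof}
Draw $\zeta\in[0,1)$ uniformly, and let $\rho(p)=h\lfloor p/h+\zeta\rfloor$. The rounding map $\rho$ is monotone, $\Exp\rho(p)=p$, and $\rho(0)=0$. The vector $\bar v=\rho(v)$ is therefore supported in $U$, and
\[
\|v-\bar v\|_\infty\le h,\qquad \Exp|\bar v_i-\bar v_j|=|v_i-v_j|.
\]
We estimate $\ip{v-\bar v}g$ and $\ip{\bar v}g$ separately, each to error $\eta/2$.

\emph{The remainder.} Split $U$ into $O(\log n)$ classes on which $d_b$ varies by at most a factor $2$. For a class $G$, sample $b\in G$ with probability $\nu_b/\nu(G)$. Compute $g_b$ by reading the list of $b$, and output $\nu(G)(v_b-\bar v_b)g_b/\nu_b$. The mean of this output is the contribution of $G$, and its second moment is at most $\nu(G)h^2\eps^2$. By (T2), the cost for this class is
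\[
\Ot\Bigl(\max_{b\in G}d_b\cdot\sqrt{\nu(G)}\,h\eps/\eta\Bigr)=\Ot(h\eps D(U)/\eta).
\]

\emph{The rounded part.} By \eqref{eq:flow}, it suffices to estimate $\sum W_{ij}(\bar v_i-\bar v_j)$. Discard the terms with $|v_i-v_j|\le\eta/10^4$. Their absolute values have expected total at most $9\eta/10^4$, so with probability at least $0.99$ this total is at most $\eta/10$.

Divide the other terms into $J=O(\log n)$ classes, according to the power of two $\delta$ with $\delta/2<|v_i-v_j|\le\delta$. Assign each term to its endpoint $b$ with the larger value $v_b$. A term of class $\delta$ vanishes unless $b$ belongs to the known set
\[
U_\delta=\{b\in U:\rho(v_b)\ne\rho(v_b-\delta)\}.
\]
So the class is a sum over $d(U_\delta)$ list positions, each evaluated with $O(1)$ queries. If $B_\delta$ is the total absolute value of its terms, then
\[
\Exp\,d(U_\delta)\le d(U)\delta/h,\qquad \Exp B_\delta\le2\En(v)/\delta .
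\]
With probability at least $0.99$, none of these $2J$ quantities exceeds $200J$ times the stated bound. Run (T1) on each class with these enlarged bounds and error $\eta/(10J)$, and abort if some $d(U_\delta)$ is too large. The factors $\delta$ cancel, so the cost is $\Ot(\sqrt{d(U)\En(v)/(h\eta)})$.

One run is correct with probability at least $2/3$. Take the median of $O(\log n)$ independent runs.
\end{proof}

\subsection{The optimality test}\label{sec:test}

Put $\tau=\eps^2/(1600\ell^4)$ and $M_\theta=600\ell^5\theta$. The test samples vectors $v_{t,\theta,a}$ and examines them at varying accuracies. This is a form of the precision sampling of Andoni, Krauthgamer and Onak~\cite{AKO}.

\paragraph{Algorithm 1.}
\begin{enumerate}
\item Compute the sparsifier and $\nu$. Reject if $\nu(V)>20$.
\item Compute $\hat\chi\in[\chi,2\chi]$. Reject if $\hat\chi>\eps^2/8$.
\item For all $t,\theta\in\mathcal D$ and $1\le j\le M_\theta$, form a \emph{trial} by independently drawing $a\in V$ with probability $\nu_a/\nu(V)$. Call the trial \emph{large} if $H_t(\ip{v_{t,\theta,a}}g)\ge\tau j$, and \emph{small} if this value is below $\tau j/4$.
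\item Search over the trials. Reject if some trial is large, and accept if all are small. In the remaining case either answer is allowed.
\end{enumerate}

\begin{theorem}\label{thm:alg}
Let $\eps\le1$ and $D_\pi=(\sum_{b\in V}\pi_bd_b^2)^{1/2}$. Algorithm~1 is an $(\eps,10^6\ell^7,1)$-test, and it can be implemented with $\Ot(\sqrt{mn}+(mD_\pi/\eps)^{1/3})$ queries.
\end{theorem}

\begin{proof}
For fixed $t,\theta$, let $Z=H_t(\ip{v_{t,\theta,a}}g)$ with $a$ drawn as in step~3. Then $S_{t,\theta}/20\le\Exp Z\le S_{t,\theta}/2$.

\emph{Small gap.} Suppose that $\gap_1(W)\le\eps^2/(10^6\ell^7)$. By Lemma~\ref{lem:quad}, we have $Q\le2\eps^2/(10^6\ell^7)$, and steps 1 and~2 do not reject. By Lemma~\ref{lem:frame}(b), the expected number of trials that are not small is at most
\[
\sum_{t,\theta}\frac{4\Exp Z}\tau\le\frac{2\ell^3Q}\tau<0.01 .
\]

\emph{Large gap.} Suppose that $\gap_1(W)\ge\eps^2$ and that step~3 is reached. Then $Q\ge\eps^2/8$ and $\chi\le\eps^2/8$. By Lemma~\ref{lem:frame}(c), some pair has $S_{t,\theta}\ge Q/(2\ell^4)$. For this pair, $\Exp Z\ge Q/(40\ell^4)$, and $Z\le3\ell\theta Q$ by Lemma~\ref{lem:frame}(a). Its expected number of large trials is
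\[
\Exp\min\{\lfloor Z/\tau\rfloor,M_\theta\}\ge\Exp Z\cdot\min\Bigl\{\frac1\tau,\frac{M_\theta}{3\ell\theta Q}\Bigr\}-1\ge4 .
\]
The trials are independent, so one of them is large with probability at least $1-e^{-4}$.

\emph{Cost of steps 1--3.} Step~1 costs $\Ot(\sqrt{mn})$. For step~2, group the vertices so that $d_b$ varies by at most a factor $2$ within a group. Apply (T1) to each group, computing $g_b$ by reading its list. This costs $\Ot((\sum_bd_b^2)^{1/2})=\Ot(\sqrt{mn})$, since $d_b\le n$ and $\sum_bd_b=2m$. Step~3 makes no queries.

\emph{Cost of step 4.} Consider a trial with parameters $t,\theta,j$ and vector $v$ of support $U$. Define $\eta>0$ by $H_t(4\eta)=\tau j$, so that $\eta^2\ge\tau j/(4t)$. A large trial has $|\ip vg|\ge4\eta$, and a small trial has $|\ip vg|<2\eta$. We estimate $\ip vg$ to error $\eta$, and flag the trial if the estimate has absolute value at least $3\eta$.

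For the estimate, use Lemma~\ref{lem:one} with
\[
h=\frac{\Lambda\eta}{\eps},\qquad\Lambda=\Bigl(\frac m{\eps D(V)^2}\Bigr)^{1/3}.
\]
Since $\En(v)\le3\ell\theta/t$, the trial has a known query budget $T$ with
\[
T^2=\Ot\Bigl(\Lambda^2D(U)^2+\frac{\theta\,d(U)}{\Lambda\eps j}\Bigr).
\]
By \eqref{eq:support}, each $b\in V$ lies in $U$ with probability at most $10/\theta$. Summing over $j\le M_\theta$ and over $t,\theta$ gives
\begin{equation}\label{eq:budget}
\Exp\sum_{\text{trials}}T^2=\Ot\Bigl(\Lambda^2D(V)^2+\frac m{\Lambda\eps}\Bigr)=\Ot\bigl((mD(V)/\eps)^{2/3}\bigr).
\end{equation}
Abort if $\sum T^2$ exceeds $100$ times this bound, which has probability at most $0.01$.

Trials with $T<1$ make no queries and are run directly. Divide the others into $O(\log n)$ groups on which $T$ varies by at most a factor $2$. In a group of $G$ trials, apply (T3) with additive error $1/(4G)$ to the flag of a uniformly random trial. As $G\le\poly(n)$, this distinguishes a group with a large trial from a group of small trials, using $\Ot(\sqrt G)$ runs. Step~4 therefore costs $\Ot((\sum T^2)^{1/2})$, which is $\Ot((mD(V)/\eps)^{1/3})$ by \eqref{eq:budget}.

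It remains to compare $D(V)$ with $D_\pi$. We have $\nu_b\le3\pi_b+2|g_b|$, and Cauchy--Schwarz gives $\sum_b|g_b|d_b^2\le\sqrt\chi\,nD(V)$. Hence $D(V)^2\le3D_\pi^2+2\eps nD(V)$, so $D(V)\le\sqrt3D_\pi+2\eps n$. The second term contributes only $\Ot((mn)^{1/3})$ queries. All failure probabilities add up to less than $1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
We always have $D_\pi^2\le2n^2$. For uniform targets, $D_\pi^2=\sum_bd_b^2/n\le2m$. By \eqref{eq:radius}, running Algorithm~1 with precision $\eps/\sqrt R$ gives the required test. When its cost exceeds $m$, we read the whole matrix instead.

Now let $A$ have entries in $[1/\poly(n),1]$. By the variation bound in \cite[Sec.~2.3]{GN}, an exact scaling $(x^*,y^*)$ satisfies
\[
\max_ix_i^*-\min_ix_i^*\le\ln\frac{\max A_{ij}}{\min A_{ij}}+\ln\frac{\max r_i}{\min r_i}=O(\log n),
\]
and likewise for $y^*$. Shift by a multiple of $(\one,-\one)$ so that $x_1^*=0$. Since $\|A(x^*,y^*)\|_1=1$, we get $\|(x^*,y^*)\|_\infty=O(\log n)$. Thus $\gap_\infty(W)=\gap_R(W)$ for $R=\|(x,y)\|_\infty+O(\log n)$, and the first part applies.
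\end{proof}

\subsection{Testing the marginals}\label{sec:margub}

We prove the upper bound in Theorem~\ref{thm:marg}. Rows and columns are tested separately, so consider the rows. Put $y_i=|g_i|/r_i$. We must distinguish $E\le\eps$ from $E\ge2\eps$, where $E=\sum_ir_iy_i$. Applying (T1) to this sum, and reading one row per term, takes $\Ot(n^{1.5})$ queries.

For the other bound, let $\eta$ range over the $J=O(\log n)$ powers of two in $[\eta_0,1]$, where $\eta_0\in(\eps/200,\eps/100]$ is a power of two. Put
\[
\varphi_\eta(y)=\min\{\max\{y-\eta,0\},\eta\}\quad(\eta<1),\qquad\varphi_1(y)=\max\{y-1,0\}.
\]
Then $\sum_\eta\varphi_\eta(y)=\max\{y-\eta_0,0\}$.

At level $\eta$, we estimate a row sum to relative error $\eta/1000$, using $\Ot(\sqrt{n/\eta})$ queries by (T1). This gives $\hat y_i$ with $|\hat y_i-y_i|\le\eta(1+y_i)/1000$. For $\eta<1$, the resulting error in $\varphi_\eta$ is zero unless $\eta/2\le y_i\le3$, and is then at most $\eta/250$. For $\eta=1$, it is zero unless $y_i\ge1/2$, and is then at most $3y_i/1000$. The errors of all levels add up to at most $y_i/50$.

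For $\eta<1$, apply (T3) to $\varphi_\eta(\hat y_i)\in[0,\eta]$, with $i$ drawn from $r$ and additive error $\eps/(100J)$. This takes $\Ot(\sqrt{\eta/\eps})$ runs, hence $\Ot(\sqrt{n/\eps})$ queries.

For $\eta=1$, apply (T3) to $n\min\{r_i\varphi_1(\hat y_i),3\eps\}$, with $i$ uniform and additive error $\eps/100$. This takes $\Ot(\sqrt n)$ runs, hence $\Ot(n)$ queries.

Up to a negligible contribution from failed row estimates, the means of these variables add up to a number between $\min\{0.98E-\eps/100,\,3\eps\}$ and $1.02E$. Comparing the sum of our estimates with $1.5\eps$ therefore decides the problem. Together with Section~\ref{sec:marglb}, this proves Theorem~\ref{thm:marg}.

\end{document}
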